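\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{The Best Features for Successor Features:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successor features solve a new reinforcement learning task by projecting its
reward onto a few base features. Ollivier determined which features maximize
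the expected return under strong KL regularization, for Gaussian,
goal-reaching and scattered random rewards: they are the top right singular
functions of the map from rewards to advantages.

We give a short, self-contained proof. The dynamics are handled by the
performance difference identity, applied once to the reward and once to its
own output. A single expansion in an eigenbasis then serves both to average
over rewards and to optimize over features. The argument also covers the
average-reward case $\gamma=1$, and bounds the error uniformly in the
features. It shows that the original statement needs a factor $1/2$, and a
tail condition on the weights of scattered rewards.
\end{abstract}

\section{Introduction and Related Work}

An agent using successor features (SFs) \cite{barreto,borsa} prepares for
unknown tasks by learning the $Q$-functions of $d$ base features. When a
reward is revealed, the agent replaces it with the nearest linear combination
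of the features, and acts accordingly. Whatever lies outside their span is
lost, and in experiments the choice of features matters a great deal
\cite{touati}.

Ollivier \cite{oll} found the best choice when policies pay a
Kullback--Leibler (KL) penalty, with a large coefficient $T$, for departing
from a reference policy $\pi_0$. A companion paper \cite{ollb} optimizes the
unregularized objective by gradient methods. More recently, Tang et al.\
\cite{suaf} studied the singular functions of the delayed part of the
advantage. They prove optimality for the squared error on advantages, and
give sufficient conditions for policy improvement. For the theorem on the
expected regularized return, the only earlier proof we know is the original
one. Our purpose is to give a simpler one.

\paragraph{Overview of results.}
Let $D$ be the linear map sending a reward to its advantage function under
$\pi_0$. We prove the following, using no result from \cite{oll}.
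\begin{itemize}
\item The expected regularized return has an explicit expansion to order
$1/T$, for any features and each of the three reward models
(Theorem~\ref{thm:main}). The top $d$ eigenfunctions of $D^*D$ are optimal
(Corollary~\ref{cor:opt}). Together these form the main result of \cite{oll},
Theorem~8 and Corollary~9 there.
\item In deterministic environments, $D^*D$ has a closed form in terms of the
Laplacian (Corollary~\ref{cor:det}). This recovers Theorem~10, Proposition~11
and Theorem~12 of \cite{oll}.
\item Our statement departs from the printed one in two places, and an example
shows that it must (Proposition~\ref{prop:ex}). First, the gain carries a
factor $1/2$, which is present in the proof in \cite{oll} but missing from the
statement. Second, the error is $O(1/T^2)$ for scattered rewards whose weights
have a third moment, but finite variance only ensures $o(1/T)$. Neither point
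changes which features maximize the leading term.
\end{itemize}

\paragraph{Comparison with the original proof.}
The proof in \cite{oll} has three stages, each with its own tools.

It first expands the return. The reward is treated by the policy gradient
theorem. The penalty is treated separately, by comparing all powers of two
transition matrices and summing the errors over time. We keep reward and
penalty together in one function $g$ of the state, given by an exact formula.
The identity that produces $g$ (Lemma~\ref{lem:pd}), applied to $g$ itself,
also controls the change of state distribution. No value function is
differentiated and no sum over time is estimated, which is why $\gamma=1$
needs no further argument.

The original proof then averages over rewards, by computing second-moment
matrices and simplifying traces of products with projectors. Last, it
optimizes, by a change of basis and the Poincar\'e separation theorem. We need
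only the second moment of the scalar $\ip rf$. Taking $f$ along an eigenbasis
of $D^*D$ exhibits the gain as a sum of eigenvalues with weights in $[0,1]$
adding up to $d$, from which the maximum can be read off.

The ingredients are classical. The performance difference identity is that of
Kakade and Langford \cite{kl}; see \cite{mei} for a regularized version, and
\cite{cao,dai} for joint treatments of discounted and average rewards.
Freezing the state distribution at that of the reference policy is the idea
behind \cite{kl,trpo}. The argument with weights in $[0,1]$ is the standard
proof of Ky Fan's maximum principle \cite{fan}. The setting, the statements,
the reduction to advantage norms and the observation behind
Corollary~\ref{cor:det} all come from \cite{oll}. Our contribution is the
shorter route, with its control of the error.

\paragraph{Limitations.}
Like the original, the proof concerns finite spaces and large $T$. Its
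constants depend on the environment and on $\pi_0$. We do not revisit the
separate result of \cite{oll} on Bellman gaps.

\section{Preliminaries: Advantages, Regularized Return, Successor Features}

\subsection{Setup and Notation}

\paragraph{Environment, matrix notation.}
The state space $S$ and action space $A$ are finite, $n:=\#S\times\#A$, and
the discount factor is $\gamma\in[0,1]$. Functions are column vectors and
distributions are row vectors. The transition kernel $P$ and a policy $\pi$
act by averaging:
\[
(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad
(\pi f)(s)=\sum_a\pi(a|s)f(s,a).
\]
A function on $S$ is also regarded as a function on $S\times A$. Products and
exponentials of functions are pointwise.

\paragraph{Reference policy.}
As in \cite{oll}, the chain $P_{\pi_0}:=P\pi_0$ on $S\times A$ is ergodic,
with stationary distribution $\rho>0$. The state marginal $\rho_S$ satisfies
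$\rho=\rho_S\pi_0$ and $\rho P=\rho_S$. All inner products, norms and adjoints
are those of $L^2(\rho)$, so $\ip fh=\rho(fh)$. We write $\one$ for the
constant function $1$, and $L^2_0(\rho)$ for the functions with $\rho f=0$.

\paragraph{Laplacian, advantage operator.}
The Laplacian $\Delta:=\Id-\gamma P_{\pi_0}$ is invertible if $\gamma<1$. It
is a bijection of $L^2_0(\rho)$ for every $\gamma\in[0,1]$, since only
constants are fixed by $P_{\pi_0}$. The \emph{advantage operator} $D$ is
defined by
\begin{equation}\label{eq:D}
Df:=Q-V,\qquad\text{where}\quad
Q:=\Delta^{-1}(f-\rho f)\in L^2_0(\rho),\quad V:=\pi_0Q.
\end{equation}
For $\gamma<1$, this $Q$ differs from the usual $Q$-function $\Delta^{-1}f$ by
a constant, so $Df$ is the usual advantage function of $\pi_0$ for the reward
$f$. Note that
\[
D\one=0,\qquad \pi_0D=0.
\]

\subsection{Regularized Return}

All our policies give positive probability to every action. For $\gamma<1$,
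let $\nu_\pi:=(1-\gamma)\sum_{t\geq0}\gamma^t\rho_S(\pi P)^t$ be the
discounted distribution of the states visited by $\pi$ from $\rho_S$. For
$\gamma=1$, let $\nu_\pi$ be the stationary distribution of $\pi P$. In both
cases $\nu_{\pi_0}=\rho_S$ and
\begin{equation}\label{eq:flow}
\nu_\pi-\gamma\,\nu_\pi\pi P=(1-\gamma)\rho_S.
\end{equation}

\begin{defi}[Regularized return per step]
Let $k_\pi(s):=\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s))$. For a reward
$r$ on $S\times A$ and a temperature $T>0$, set
\[
J^\pi_r:=\nu_\pi(\pi r-Tk_\pi).
\]
\end{defi}

For $\gamma<1$, the regularized return of \cite{oll} is
$G^\pi_r=J^\pi_r/(1-\gamma)$. For $\gamma=1$, $J^\pi_r$ is the long-run
average of the penalized reward. In all cases $J^{\pi_0}_r=\rho r$.

\subsection{Regularized Successor Features}

Let $\phi=(\phi_1,\dots,\phi_d)$, $1\leq d\leq n$, be linearly independent
features, and let $\Pi$ be the orthogonal projector onto their span. Only the
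span will matter, so we take them orthonormal. Given $r$, regularized SFs
compute the $Q$-function $\hat Q$ of $\pi_0$ for the projected reward $\Pi r$,
and play the Boltzmann policy proportional to $\pi_0(a|s)e^{\hat Q(s,a)/T}$.
Subtracting a function of $s$ from $\hat Q$ leaves this policy unchanged, so
it can be written as follows.

\begin{defi}[SF policy]
The policy played for the reward $r$ is
\[
\hat\pi(a|s)\propto\pi_0(a|s)\exp\bigl((D\Pi r)(s,a)/T\bigr).
\]
\end{defi}

\section{Three Reward Models, One Identity}
\label{sec:models}

For $x\in S\times A$, let $\delta_x$ be the indicator of $x$ divided by
$\rho(x)$, so that $\ip{\delta_x}f=f(x)$. The models of \cite{oll} are the
following.

\paragraph{Gaussian rewards.}
The density of $r$ is proportional to $\exp(-\norm r^2/2)$.

\paragraph{Goal-reaching rewards.}
Here $r=\delta_x$ with $x\sim\rho$.

\paragraph{Scattered rewards.}
Here $r=\sum_{i=1}^Nw_i\delta_{x_i}$, where $N$ is Poisson with mean
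$\kappa>0$, $x_i\sim\rho$, and the weights $w_i$ have a common law with mean
$\mu$ and variance $\sigma^2$. All these variables are independent. We exclude
the trivial case $\mu=\sigma=0$.

\begin{lem}[Moments of the rewards]\label{lem:mom}
In each model, for every function $f$,
\begin{equation}\label{eq:mom}
\E_r\ip rf^2=\alpha\norm f^2+\beta\ip\one f^2,
\end{equation}
with $(\alpha,\beta)=(1,0)$ in the first two models, and
$(\alpha,\beta)=(\kappa(\mu^2+\sigma^2),\kappa^2\mu^2)$ in the third.
Moreover $\E_r\norm r^3<\infty$ in the first two models, and also in the third
if $\E|w_1|^3<\infty$.
\end{lem}

The main proof uses nothing else about the rewards.

\section{The Optimal Features}

Let $K:=D^*D$. Choose an orthonormal basis $e_1,\dots,e_n$ of eigenfunctions
of $K$, with eigenvalues $\lambda_1\geq\dots\geq\lambda_n\geq0$.

\begin{thm}[Expected return of a set of features]\label{thm:main}
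For $\gamma\in[0,1]$ and each model of Section~\ref{sec:models},
\[
\E_rJ^{\hat\pi}_r=\E_rJ^{\pi_0}_r+\frac{\Gamma(\phi)}{2T}+R_T(\phi),
\qquad
\Gamma(\phi):=\alpha\sum_{i=1}^d\norm{D\phi_i}^2-\beta\norm{D\Pi\one}^2.
\]
As $T\to\infty$, we have $\sup_\phi|R_T(\phi)|=O(1/T^2)$ for Gaussian rewards,
for goal-reaching rewards, and for scattered rewards with $\E|w_1|^3<\infty$.
For all other scattered rewards, $\sup_\phi|R_T(\phi)|=o(1/T)$.
\end{thm}

To compare with \cite{oll}, divide by $1-\gamma$. The \emph{advantage kernel}
used there is the symmetric matrix $\mathcal A_{\pi_0}$ such that
$r^\top\mathcal A_{\pi_0}r=\norm{Dr}^2$. Thus
$K=\diag(\rho)^{-1}\mathcal A_{\pi_0}$, and with
$\phi_{\mathrm{cst}}:=\Pi\one$,
\[
\Gamma(\phi)=\alpha\Tr(\phi^\top\mathcal A_{\pi_0}\phi)
-\beta\,\phi_{\mathrm{cst}}^\top\mathcal A_{\pi_0}\phi_{\mathrm{cst}}.
\]

\begin{cor}[Optimal features]\label{cor:opt}
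In each model, $\Gamma(\phi)\leq\alpha(\lambda_1+\dots+\lambda_d)$. Equality
holds if and only if the span of $\phi$ has a basis of eigenfunctions of $K$
with eigenvalues $\lambda_1,\dots,\lambda_d$. Such features therefore maximize
$\E_rJ^{\hat\pi}_r$ among all sets of $d$ features, up to
$2\sup_\phi|R_T(\phi)|$.
\end{cor}

\begin{cor}[Deterministic environments]\label{cor:det}
Suppose that $P$ is deterministic. If $\gamma=0$, then
$K=\Id-P_{\pi_0}^*P_{\pi_0}$, and the bottom $d$ eigenfunctions of
$P_{\pi_0}^*P_{\pi_0}$ are optimal. If $0<\gamma<1$, then
\begin{equation}\label{eq:det}
\gamma^2K+\Id=\Delta^{-1}+(\Delta^{-1})^*
-(1-\gamma^2)(\Delta^{-1})^*\Delta^{-1},
\end{equation}
and the top $d$ eigenfunctions of the right-hand side are optimal. If
$\gamma=1$, then \eqref{eq:det} holds on $L^2_0(\rho)$, and for $d<n$ the top
$d$ eigenfunctions of $\Delta^{-1}+(\Delta^{-1})^*$ are optimal.
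\end{cor}

The last statement justifies our two changes to the theorem of \cite{oll}. It
plays no part in the proofs of the results above.

\begin{prop}[The factor $1/2$ and heavy tails]\label{prop:ex}
There is an environment with two states and two actions, and a top
eigenfunction $\phi$ of $K$, such that for $d=1$:
\begin{itemize}
\item for goal-reaching rewards, $\Gamma(\phi)=1$ and
$\E_r[J^{\hat\pi}_r-J^{\pi_0}_r]\sim1/(2T)$;
\item for some scattered rewards with weights of finite variance,
$|R_T(\phi)|$ is of order $T^{-3/2}$, and another feature outperforms $\phi$
by an amount of that order.
\end{itemize}
\end{prop}

\section{Proofs}

\begin{lem}[Performance difference identity \cite{kl,cao}]\label{lem:pd}
For every policy $\pi$ and every function $f$ on $S\times A$,
\[
\nu_\pi\pi f=\rho f+\nu_\pi\pi Df.
\]
\end{lem}

\begin{proof}
With $Q$ and $V$ as in \eqref{eq:D}, we have $f-\rho f=Q-\gamma PV$, so
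$f-\rho f-Df=V-\gamma PV$. By \eqref{eq:flow}, the mean of $V-\gamma PV$ under
$\nu_\pi\pi$ is $(1-\gamma)\rho_SV=(1-\gamma)\rho Q=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
In the three models, $\ip rf$ is respectively a centered Gaussian of variance
$\norm f^2$, the value $f(x)$ at $x\sim\rho$, and the sum
$\sum_{i\leq N}w_if(x_i)$. This settles the first two cases. The square of the
sum has $N$ diagonal terms of mean $(\mu^2+\sigma^2)\norm f^2$ and $N(N-1)$
other terms of mean $\mu^2\ip\one f^2$, and we have $\E N=\kappa$ and
$\E[N(N-1)]=\kappa^2$.

The third moment is clearly finite in the first two models. In the third, it
is at most $\E[N^3]\,\E|w_1|^3\max_x\norm{\delta_x}^3$ by Minkowski's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{A fixed reward.} We claim that
\begin{equation}\label{eq:fixed}
J^{\hat\pi}_r-J^{\pi_0}_r
=\frac{\norm{Dr}^2-\norm{D(r-\Pi r)}^2}{2T}
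+O\!\left(\min\left\{\frac{\norm r^2}{T},\frac{\norm r^3}{T^2}\right\}\right)
\end{equation}
for all $r$, $\phi$ and $T$. In \eqref{eq:fixed} and its proof, implied
constants depend only on $P$, $\pi_0$ and $\gamma$. Replacing $(r,T)$ with
$(r/T,1)$ preserves $\hat\pi$ and divides every term by $T$, so we may assume
$T=1$.

Put $\eps:=\norm r$, $u:=D\Pi r$, $v:=D(r-\Pi r)$ and $Z:=\pi_0(e^u)$. Then
$\pi_0u=\pi_0v=0$. Also $u,v=O(\eps)$ pointwise, because $\Pi$ and $\Id-\Pi$
are contractions and the space is finite. Since
$\hat\pi(a|s)=\pi_0(a|s)e^{u(s,a)}/Z(s)$, the penalty is
$k_{\hat\pi}=\hat\pi u-\ln Z$. Lemma~\ref{lem:pd} for $f=r$, where $Dr=u+v$,
gives the exact formula
\begin{equation}\label{eq:exact}
J^{\hat\pi}_r-J^{\pi_0}_r
=\nu_{\hat\pi}\bigl(\hat\pi(u+v)-k_{\hat\pi}\bigr)=\nu_{\hat\pi}g,
\qquad g:=\hat\pi v+\ln Z.
\end{equation}
As $|g|\leq\max|v|+\max|u|=O(\eps)$, this proves \eqref{eq:fixed} when
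$\eps\geq1$: every term is then $O(\eps^2)$.

For $\eps\leq1$, expanding $e^u$ gives $Z=1+\frac12\pi_0(u^2)+O(\eps^3)$.
Hence $\hat\pi-\pi_0=O(\eps)$ and
\[
g=\frac{\pi_0(ve^u)}{Z}+\ln Z=\pi_0\bigl(uv+\tfrac12u^2\bigr)+O(\eps^3).
\]
In particular $g=O(\eps^2)$. Now apply Lemma~\ref{lem:pd} to $f=g$, and use
$\pi_0D=0$:
\[
\nu_{\hat\pi}g=\rho_Sg+\nu_{\hat\pi}(\hat\pi-\pi_0)Dg
=\ip uv+\tfrac12\norm u^2+O(\eps^3).
\]
The main term equals $\frac12(\norm{u+v}^2-\norm v^2)$, which proves
\eqref{eq:fixed}.

\medskip
\emph{Averaging over rewards.} For every $f$ we have
$\norm{Df}^2=\sum_k\lambda_k\ip f{e_k}^2$. Set
$p_k:=\norm{\Pi e_k}^2=\sum_i\ip{\phi_i}{e_k}^2$. By \eqref{eq:mom} and the
self-adjointness of $\Pi$,
\begin{align*}
\E_r\norm{D(r-\Pi r)}^2&=\sum_k\lambda_k\,\E_r\ip r{e_k-\Pi e_k}^2\\
&=\alpha\sum_k\lambda_k(1-p_k)+\beta\norm{D(\one-\Pi\one)}^2.
\end{align*}
Subtract this from the same formula with $\Pi=0$, and recall that $D\one=0$.
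The numerator in \eqref{eq:fixed} then has expectation
\begin{equation}\label{eq:weights}
\alpha\sum_k\lambda_kp_k-\beta\norm{D\Pi\one}^2=\Gamma(\phi).
\end{equation}
The error bound in \eqref{eq:fixed} does not involve $\phi$, and its
expectation is $T^{-1}\E_r[\norm r^2\min\{1,\norm r/T\}]$. This is $O(1/T^2)$
when $\E_r\norm r^3<\infty$. It is always $o(1/T)$ by dominated convergence,
since $\E_r\norm r^2<\infty$ by \eqref{eq:mom}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The weights in \eqref{eq:weights} satisfy $0\leq p_k\leq1$ and
$\sum_kp_k=\sum_i\norm{\phi_i}^2=d$. Therefore
\[
\sum_{k\leq d}\lambda_k-\sum_k\lambda_kp_k
=\sum_{k\leq d}(\lambda_k-\lambda_d)(1-p_k)
+\sum_{k>d}(\lambda_d-\lambda_k)p_k\geq0,
\]
which gives the bound, as $\alpha>0$ and $\beta\geq0$. This difference
vanishes exactly when the span of $\phi$ contains every $e_k$ with
$\lambda_k>\lambda_d$ and is orthogonal to every $e_k$ with
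$\lambda_k<\lambda_d$. That is the stated condition. Under it, $\Pi$ commutes
with $K$, so $K\Pi\one=\Pi K\one=0$ and the term $\beta\norm{D\Pi\one}^2$
vanishes too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Take any $r$, with $r\in L^2_0(\rho)$ if $\gamma=1$. Let $Q=\Delta^{-1}r$ and
$V=\pi_0Q$, so $Dr=Q-V$. Under $\rho$, $V$ is the conditional mean of $Q$
given the state, so $\norm{Dr}^2=\norm Q^2-\norm V^2$. By determinism,
$(P_{\pi_0}Q)(s,a)=V(s')$, where $s'$ is the successor of $(s,a)$. When
$(s,a)\sim\rho$ we have $s'\sim\rho_S$, and therefore
\[
\ip r{Kr}=\norm{Dr}^2=\norm Q^2-\norm{P_{\pi_0}Q}^2.
\]
If $\gamma=0$, then $Q=r$. Otherwise, substitute $\gamma P_{\pi_0}Q=Q-r$ to
get
\[
\gamma^2\ip r{Kr}+\norm r^2=2\ip rQ-(1-\gamma^2)\norm Q^2.
\]
Both operator identities follow, since a self-adjoint operator is determined
by its quadratic form. For $\gamma=1$, note that $K$ preserves $L^2_0(\rho)$,
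and that the remaining eigenfunction $\one$ has the lowest eigenvalue, $0$.
Corollary~\ref{cor:opt} now identifies the optimal features.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Take two states, $A=\{-1,1\}$ and $\pi_0$ uniform. Draw each new state from a
fixed law $\rho_S>0$, regardless of the current state and action. Then
$\nu_\pi=\rho_S$ for every $\pi$, and $Df=f-\pi_0f$, so $K=D$ is an orthogonal
projector. Fix a state $s$ and let $p:=\rho_S(s)$. The feature $\phi$ equal to
$a/\sqrt p$ at $(s,a)$, and to $0$ at the other state, is a top eigenfunction,
with $\Gamma(\phi)=\alpha$. Formula \eqref{eq:exact}, rescaled to temperature
$T$, reads
\[
J^{\hat\pi}_r-J^{\pi_0}_r=pT\ln\cosh(y/T),
\qquad y:=\tfrac12\bigl(r(s,1)-r(s,-1)\bigr).
\]
For goal-reaching, $|y|=1/p$ with probability $p$, and $y=0$ otherwise. The
expected gain is $p^2T\ln\cosh(1/(pT))\sim1/(2T)$.

For scattered rewards, take $\kappa=1$ and $\Pr(w_1>t)=t^{-5/2}$ for
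$t\geq1$. Since $\sqrt p\,y=\ip r\phi$, \eqref{eq:mom} gives
$p\,\E y^2=\alpha$. The function $x^2/2-\ln\cosh x$ is even, vanishes at $0$,
and has derivative $x-\tanh x$. Thus
\[
-R_T(\phi)=pT\int_0^\infty(x-\tanh x)\Pr(|y|>Tx)\,dx.
\]
Now $py$ is a signed sum of $M$ weights, where $M$ is Poisson with mean $p$.
For all $t>0$, a union bound gives
\[
\Pr(|y|>t)\leq\E[M^{7/2}]\,(pt)^{-5/2}\leq15p\,(pt)^{-5/2},
\]
using $\E M^4=p+7p^2+6p^3+p^4$. For $t\geq1/p$, the event $M=1$ gives
$\Pr(|y|>t)\geq e^{-1}p\,(pt)^{-5/2}$. The function $(x-\tanh x)x^{-5/2}$ is
positive and integrable on $(0,\infty)$. Use the upper bound for all $x$ and
the lower bound for $x\geq1$. For $T\geq1/p$, this yields
\[
c_1\,p^{-1/2}T^{-3/2}\leq-R_T(\phi)\leq c_2\,p^{-1/2}T^{-3/2}
\]
with absolute constants $c_1,c_2>0$. The feature built on the other state has
the same $\Gamma$, and satisfies these bounds with $1-p$ in place of $p$. It
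remains to choose $p$ so small that $c_1p^{-1/2}>c_2(1-p)^{-1/2}$.
\end{proof}

\begin{thebibliography}{MXSS20}

\bibitem[BBQ$^+$19]{borsa}
D.~Borsa, A.~Barreto, J.~Quan, D.~Mankowitz, R.~Munos, H.~van Hasselt,
D.~Silver, and T.~Schaul.
Universal successor features approximators. In \emph{ICLR}, 2019.

\bibitem[BDM$^+$17]{barreto}
A.~Barreto, W.~Dabney, R.~Munos, J.~Hunt, T.~Schaul, H.~van Hasselt, and
D.~Silver.
Successor features for transfer in reinforcement learning.
In \emph{NeurIPS}, 2017.

\bibitem[CG04]{cao}
X.-R. Cao and X.~Guo.
A unified approach to Markov decision problems and performance sensitivity
analysis with discounted and average criteria: multichain cases.
\emph{Automatica}, 40:1749--1759, 2004.

\bibitem[DG21]{dai}
J.~G. Dai and M.~Gluzman.
Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

\bibitem[Fan49]{fan}
K.~Fan.
On a theorem of Weyl concerning eigenvalues of linear transformations~I.
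\emph{Proc. Natl. Acad. Sci. USA}, 35:652--655, 1949.

\bibitem[KL02]{kl}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[MXSS20]{mei}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
On the global convergence rates of softmax policy gradient methods.
In \emph{ICML}, 2020.

\bibitem[Oll25a]{oll}
Y.~Ollivier.
Which features are best for successor features? arXiv:2502.10790, 2025.

\bibitem[Oll25b]{ollb}
Y.~Ollivier.
Tackling the zero-shot reinforcement learning loss directly.
arXiv:2502.10792, 2025.

\bibitem[SLA$^+$15]{trpo}
J.~Schulman, S.~Levine, P.~Abbeel, M.~Jordan, and P.~Moritz.
Trust region policy optimization. In \emph{ICML}, 2015.

\bibitem[TMP$^+$26]{suaf}
H.~Tang, R.~Miao, T.~Peng, L.~Nguyen, C.~Wang, J.~Li, and W.~Ding.
SUAF: Spectral universal advantage features for zero-shot policy improvement.
arXiv:2611.27919, 2026.

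\bibitem[TRO23]{touati}
A.~Touati, J.~Rapin, and Y.~Ollivier.
Does zero-shot reinforcement learning exist? In \emph{ICLR}, 2023.

\end{thebibliography}

\end{document}
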